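# On the Rigidity and Minimax Sample Complexity of Overparameterized Policy Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Ni, Yu, Szepesvári and Wang showed that variance-reduced policy gradient maximizes a concave utility with $\tilde O(\epsilon^{-2})$ samples, provided that the map from parameters to occupancy measures has $\ell_\theta$-Lipschitz local inverses. We determine how far this guarantee can be improved. Imposed at every parameter, the assumption makes every policy in the class optimal, so we impose it only where the utility is within $\Delta$ of its maximum. We prove that the corresponding occupancy measures then fill a convex set of dimension $O(\kappa)$, where $\kappa=\min\{\ell_\theta,\Delta^{-2/3}\}$, whatever the number of states, actions and parameters. No nontrivial cumulative-reward problem qualifies. An example built from a Hadamard matrix shows that the dimension bound is nearly sharp and that every algorithm needs $\tilde\Omega(\kappa\epsilon^{-2})$ episodes. An implicit natural policy gradient method attains $\tilde O(\kappa\epsilon^{-2})$ for $\epsilon\le\Delta^3$. Earlier analyses have $\ell_\theta^4$ or $\ell_\theta^3$ in place of $\kappa$.

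## 1 Introduction

This paper asks how many episodes are needed to find a near-optimal policy when the policy class is overparameterized in the sense of Zhang et al. [1]. Policies have the soft-max form
$$\pi_\theta(a|s)=\frac{\exp\psi(s,a;\theta)}{\sum_{a'}\exp\psi(s,a';\theta)},\qquad\theta\in\mathbb R^d,$$
and the objective is a concave function of the occupancy measure:
$$\max_\theta\ R(\theta):=F(\lambda^{\pi_\theta}),\qquad \lambda^\pi(s,a):=\sum_{t\ge0}\gamma^t\,\mathbb P(s_t=s,a_t=a\mid\pi,\ s_0\sim\xi).$$
A linear $F$ gives the usual discounted return. Nonlinear choices describe exploration, imitation and constrained problems.

The TSIVR-PG method of [1] finds an $\epsilon$-optimal policy with $\tilde O(\epsilon^{-2})$ samples. The proof rests on [1, Assumption 5.11], which asks that $\theta\mapsto\lambda^{\pi_\theta}$ have an $\ell_\theta$-Lipschitz local inverse around every $\theta$. The same assumption reappears in [2, 3]. The resulting bound mentions neither the number of states nor the number of parameters, and the difficulty of the problem enters through $\ell_\theta$. Specifically, the proof gives error $O(\ell_\theta^2\epsilon)$ from $\tilde O(\epsilon^{-2})$ samples, which is a complexity of $\tilde O(\ell_\theta^4\epsilon^{-2})$. The exponent of $\epsilon$ is the usual statistical one, so the room for improvement lies in the factor in front of it.

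As stated, the question is degenerate. The assumption implies gradient domination on all of $\mathbb R^d$, and a bounded function with that property is constant, as observed in [4]. We therefore require the assumption only on a superlevel set $\{R>R^*-\Delta\}$ that contains the initial point. This version has natural examples, and we find its minimax sample complexity.

**Main results.** Let $\kappa=\min\{\ell_\theta,\Delta^{-2/3}\}$.

- The near-optimal occupancy measures form a relatively open convex subset of an affine space of dimension $O(\kappa)$. If $F$ is linear, the dimension is zero for every $\Delta>0$ (Theorem 4.1).
- Every algorithm needs $\tilde\Omega(\kappa\epsilon^{-2})$ episodes. This holds with two actions, and even if the algorithm may run and output policies outside the class (Theorem 6.1).
- For $\epsilon\le\Delta^3$, an implicit natural policy gradient (NPG) method needs only $O(\kappa\log(2\kappa)\,\epsilon^{-2})$ episodes (Theorem 6.4). Hence for a fixed margin $\Delta$, the sample complexity stays bounded as $\ell_\theta\to\infty$.
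- For classes that represent every positive policy, the same results hold with $\Delta^{-1/2}$ in place of $\Delta^{-2/3}$.

**Technical contribution.**

- Since $\theta$ is unconstrained, the local inverses allow one to move away from the optimum as well as toward it. The utility must therefore fall by $\Delta$ before any occupancy entry reaches zero, and a smooth utility can do so in only a limited number of directions. Our hard instance nearly attains this limit by storing the policy together with its Hadamard transform.
- The usual NPG update linearizes the policy in $\theta$, which brings the conditioning of the parameterization into the bound. We solve the nonlinear update equation instead. The new occupancy measure then does not depend on the parameterization, and the estimation errors are controlled by $\Delta$.

We count episodes and not computation, and we do not track the dependence on $\gamma$. Our upper and lower bounds are not matched in the range $\Delta^3\lesssim\epsilon\lesssim\Delta$.

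## 2 Related Works

Hidden convexity was used for general utilities in [6] and studied abstractly in [7]. Those papers assume a bijection on a constrained parameter set, and our structure theorem does not apply to them. The unconstrained, local form is due to [1]. Barakat, Fatkhullin and He [2] obtained the rate $\tilde O(\epsilon^{-2})$ under it with a single-loop method, and noted that the assumption is strong and its constant hard to compute.

The closest negative result is [4, Theorem 3.5]. It uses Ekeland's principle to show that uniform weak gradient domination makes every policy near-optimal. The same argument shows that $R$ is constant under the original assumption of [1], and we do not claim that consequence as new. It does not apply on a superlevel set, where even a two-armed soft-max bandit is gradient dominated.

Under gradient domination with constant $\chi$, Cesani, Papini and Restelli [5] prove an upper bound $\tilde O(\chi^3\epsilon^{-2})$ and a lower bound $\Omega(\epsilon^{-2})$ that does not grow with $\chi$. Overparameterization supplies $\chi=O(\ell_\theta)$. Lower bounds for local gradient domination [8] and for stationary policies [9] are known in oracle models, where the learner does not see trajectories.

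Our proofs use several known ideas. NPG is due to Kakade [10]. Its link to mirror descent on occupancy measures is developed in [11, 12], and our potential function is that of [13]. The dimension count adapts the standard proof of Grothendieck's theorem on subspaces of $L^\infty$ [14]. The identity–Hadamard pair is familiar from uncertainty principles [15]. The testing step of the lower bound is Assouad's method [16], and our tabular instance is a variant of classical ones such as [17].

## 3 Problem Formulation

The MDP has finite state and action spaces $\mathcal S,\mathcal A$, kernel $\mathcal P$, initial distribution $\xi$ and discount $\gamma\in(0,1)$. Put $H=(1-\gamma)^{-1}$, so that $\|\lambda^\pi\|_1=H$. We write $\lambda(\theta)=\lambda^{\pi_\theta}$ and denote its Jacobian by $J_\theta$. Let $\mathcal L=\lambda(\mathbb R^d)$, and let $\Lambda\supseteq\mathcal L$ be the polytope of all occupancy measures. Soft-max policies are positive, so all members of $\mathcal L$ have the same support $\mathcal X$. The norm $\|\cdot\|$ is Euclidean or spectral, and $\dagger$ denotes the pseudoinverse.

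The first two assumptions are those of [1].

**Assumption 3.1.** Each $\psi(s,a;\cdot)$ is twice differentiable, with $\|\nabla\psi\|\le\ell_\psi$ and $\|\nabla^2\psi\|\le L_\psi$.

**Assumption 3.2.** $F$ is concave and differentiable on $\mathbb R^{\mathcal S\times\mathcal A}$. For all $\mu,\mu'$,
$$\|\nabla F(\mu)\|_\infty\le\ell_{\lambda,\infty},\qquad\|\nabla F(\mu)-\nabla F(\mu')\|_\infty\le L_\lambda\|\mu-\mu'\|.$$

The $\ell_1$ smoothness also assumed in [1] follows with the same constant.

**Assumption 3.3** (Overparameterization with margin $\Delta\in(0,\infty]$). $R$ has a maximizer $\theta^*$. Write $\lambda^*=\lambda(\theta^*)$, $R^*=R(\theta^*)$, $\operatorname{gap}(\theta)=R^*-R(\theta)$ and $\Theta_\Delta=\{\theta:\operatorname{gap}(\theta)<\Delta\}$. There is $\bar\epsilon\in(0,1)$ such that every $\theta\in\Theta_\Delta$ has a set $\mathcal U_\theta\ni\theta$ and a neighbourhood $\mathcal V_\theta$ of $\lambda(\theta)$ relative to $\mathcal L$ for which:

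(i) $\lambda$ maps $\mathcal U_\theta$ bijectively onto $\mathcal V_\theta$, with an $\ell_\theta$-Lipschitz inverse;

(ii) $(1-t)\lambda(\theta)+t\lambda^*\in\mathcal V_\theta$ for $0\le t\le\bar\epsilon$.

As in [1], $\ell_\theta$ is one constant for all $\theta$. The case $\Delta=\infty$ is [1, Assumption 5.11]. That assumption also confines $\mathcal U_\theta$ to a ball of given radius, which can be arranged by shrinking $\mathcal V_\theta$ and $\bar\epsilon$.

The text of [1] leaves open whether neighbourhoods are relative to $\mathcal L$ or to $\Lambda$, and we treat both readings. An instance is called *full* if each $\mathcal V_\theta$ is a neighbourhood relative to $\Lambda$. This is automatic when the class represents every positive policy.

**Example 3.1** (Tabular soft-max). Let $\psi(s,a;\theta)=\theta_{sa}$ and $\xi>0$. Suppose that all maximizers of $F$ on $\Lambda$ have positive entries. For small $\Delta$, entries are bounded away from zero on the convex set $\mathcal V=\{\mu\in\Lambda:F(\mu)>R^*-\Delta\}$. With $\pi^\mu(a|s)=\mu(s,a)/\sum_{a'}\mu(s,a')$, the map
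$$\mu\mapsto\theta+\log\pi^\mu-\log\pi_\theta\tag{1}$$
is a Lipschitz inverse of $\lambda$ on $\mathcal V$. So Assumption 3.3 holds, and the instance is full.

**The learning problem.** An instance consists of the objects above and an initial point with $\operatorname{gap}(\theta_0)\le\Delta/2$. The sizes $|\mathcal S|,|\mathcal A|,d$ are unrestricted. The learner knows $\psi,F,\gamma,\theta_0,\ell_\theta,\Delta$, but not $\mathcal P$ or $\xi$. It runs episodes from $\xi$ with adaptively chosen policies and lengths, and outputs any policy $\hat\pi$.

Let $N(\epsilon)$ be the least number of episodes with which some learner guarantees $\mathbb E[R^*-F(\lambda^{\hat\pi})]\le\epsilon$ on all instances with the given constants. Define $N_{\rm full}(\epsilon)$ in the same way over full instances.

## 4 The Geometry of Overparameterized Policies

Let $E$ be the linear span of $\lambda(\Theta_\Delta)-\lambda^*$. Put $k=\dim E$ and $r^*=\nabla F(\lambda^*)$.

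**Theorem 4.1.** Under Assumptions 3.1–3.3:

**(i)** For every $\theta\in\Theta_\Delta$, the range of $J_\theta$ is $E$ and $\|J_\theta^\dagger\|\le\ell_\theta$. Moreover $r^*\perp E$.

**(ii)** $\lambda(\Theta_\Delta)=\{\mu\in\lambda^*+E:\ F(\mu)>R^*-\Delta\}$.

**(iii)** $k\le\min\big\{2\ell_\psi H^2\ell_\theta,\ (6L_\lambda H^2/\Delta)^{2/3}\big\}$.

**(iv)** If the instance is full, then also $k\le H^2(2L_\lambda/\Delta)^{1/2}$.

**Corollary 4.2.** If $\Delta=\infty$, or if $F$ is linear and $\Delta>0$ is arbitrary, then $\lambda(\theta)=\lambda^*$ for all $\theta\in\mathbb R^d$.

Thus localization does not make the assumption applicable to cumulative rewards. For nonlinear utilities, the size of the problem is hidden in the constants. In Example 3.1 we have $k=|\mathcal S|(|\mathcal A|-1)$, which forces $\ell_\theta\ge k/(2H^2)$ and $\Delta\le2L_\lambda H^4/k^2$. The stationarity theorem of [1] does not use overparameterization and is unaffected.

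## 5 The Implicit NPG Algorithm

### 5.1 Policy Gradient Estimation

A *sample* at $\theta$ is produced by one episode. Draw $t$ with $\mathbb P(t=j)=(1-\gamma)\gamma^j$ for $j\ge0$, run $\pi_\theta$ up to time $t$, and record
$$X=(s_t,a_t),\qquad S=\sum_{j=0}^t\nabla\log\pi_\theta(a_j|s_j).$$
The episode has expected length $H$. Let $\mathbf e_X$ be the coordinate vector of $X$. By the policy gradient theorem, for every $f\in\mathbb R^{\mathcal S\times\mathcal A}$,
$$\lambda(\theta)=H\,\mathbb E[\mathbf e_X],\qquad J_\theta^\top f=H\,\mathbb E[f(X)S].\tag{2}$$

### 5.2 The Implicit Update

The ideal update moves from $\theta$ to a parameter $\vartheta$ that satisfies
$$J_\theta^\top\log(\pi_\vartheta/\pi_\theta)=\eta\,\nabla R(\theta).$$
Linearizing the left side in $\vartheta$ gives the usual NPG step. We instead estimate both sides by (2) and solve the resulting equation by continuation.

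**Algorithm 1** (Implicit NPG). The inputs are $\theta_0$, a batch size $B$, an iteration count $T$ and a step size $\eta$. For $i=0,\dots,T-1$:

1. Draw three independent batches $\mathcal B_1,\mathcal B_2,\mathcal B_3$ of $B$ samples at $\theta_i$.
2. Compute
$$\hat\lambda=\frac HB\sum_{\mathcal B_1}\mathbf e_X,\quad \hat r=\nabla F(\hat\lambda),\quad\hat g=\frac HB\sum_{\mathcal B_2}\hat r(X)S,\quad M(\vartheta)=\frac HB\sum_{\mathcal B_3}S\,\nabla\log\pi_\vartheta(X)^\top.$$
3. Solve $\dot\vartheta=\eta M(\vartheta)^\dagger\hat g$ on $[0,1]$ with $\vartheta(0)=\theta_i$, and set $\theta_{i+1}=\vartheta(1)$. If there is no unique solution, set $\theta_{i+1}=\theta_i$.

The output $\theta_{\rm out}$ is uniform on $\theta_0,\dots,\theta_{T-1}$.

Step 3 uses no further episodes, and the method uses no importance weights.

## 6 Minimax Sample Complexity

From now on $\ell_\psi=L_\psi=\ell_{\lambda,\infty}=L_\lambda=1$, which can be arranged by rescaling $\theta$ and $F$. We take $\ell_\theta\ge1$ and $\Delta\le1$. The symbols $c,C,\kappa_0$ denote positive constants that depend only on $\gamma$. Define
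$$\kappa=\begin{cases}\min\{\ell_\theta,\Delta^{-2/3}\}&\text{for the class of all instances,}\\ \min\{\ell_\theta,\Delta^{-1/2}\}&\text{for the class of full instances.}\end{cases}$$
In both cases $k\le C\kappa$ by Theorem 4.1.

### 6.1 The Lower Bound

**Theorem 6.1.** If $\kappa\ge\kappa_0$ and $\epsilon\le c\Delta/\sqrt{\log\kappa}$, then, with the respective values of $\kappa$,
$$N(\epsilon)\ge\frac{c\,\kappa}{\epsilon^2\log^3\kappa},\qquad N_{\rm full}(\epsilon)\ge\frac{c\,\kappa}{\epsilon^2}.$$
The hard instances have two actions. Those for the first bound have $k\ge c\kappa/\log^{2/3}\kappa$. Those for the second use the tabular soft-max policy and have $k\ge c\kappa$.

In particular, the exponents of $\ell_\theta$ and $\Delta$ in Theorem 4.1 cannot be improved.

### 6.2 A Matching Upper Bound

We measure progress by the potential
$$\Phi(\theta)=\sum_{s,a}\lambda^*(s,a)\log\frac{\pi_{\theta^*}(a|s)}{\pi_\theta(a|s)}\ \ge0.$$
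Its initial value is only logarithmic in $\kappa$.

**Lemma 6.2.** If $\operatorname{gap}(\theta)\le\Delta/2$, then $\Phi(\theta)\le C\log(2\kappa)$.

The next lemma bounds the change of the potential in one iteration. It also keeps the iterates in the region where Assumption 3.3 applies.

**Lemma 6.3.** Let $\epsilon\le\Delta^3$, $B=\lceil\kappa/\epsilon\rceil$ and $\eta=(1-\gamma)^3/400$. Let $\theta^+$ be the result of one iteration from a point $\theta$ with $\operatorname{gap}(\theta)\le\Delta/2$. There is an event $\mathcal G$ with $\mathbb P(\mathcal G^c)\le C\epsilon^4$ on which $\operatorname{gap}(\theta^+)\le\Delta/2$, and
$$\mathbb E\big[(\Phi(\theta^+)-\Phi(\theta))\mathbf 1_{\mathcal G}\big]\le-\frac\eta2\operatorname{gap}(\theta)+C\epsilon.$$

**Theorem 6.4.** Choose $\epsilon,B,\eta$ as in Lemma 6.3, and let $T=\lceil\log(2\kappa)/\epsilon\rceil$. Then Algorithm 1 satisfies $\mathbb E[\operatorname{gap}(\theta_{\rm out})]\le C\epsilon$ and uses $3BT\le C\kappa\log(2\kappa)\,\epsilon^{-2}$ episodes.

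Together, Theorems 6.1 and 6.4 give the following for $\kappa\ge\kappa_0$ and $\epsilon\le c\Delta^3$:
$$N(\epsilon)=\tilde\Theta\!\left(\frac{\min\{\ell_\theta,\Delta^{-2/3}\}}{\epsilon^2}\right),\qquad N_{\rm full}(\epsilon)=\tilde\Theta\!\left(\frac{\min\{\ell_\theta,\Delta^{-1/2}\}}{\epsilon^2}\right).$$
Here $\tilde\Theta$ hides only powers of $\log\kappa$ and constants depending on $\gamma$.

## A Proof of Theorem 4.1 and Corollary 4.2

The map $\lambda$ is continuously differentiable, and $\Theta_\Delta$ is open.

**Proof of (i).** Let $\theta\in\Theta_\Delta$. Suppose that $\mu_n\in\mathcal L$, $t_n\downarrow0$ and $(\mu_n-\lambda(\theta))/t_n\to u$. For large $n$ we have $\mu_n\in\mathcal V_\theta$, so $\mu_n=\lambda(\theta_n)$ with $\|\theta_n-\theta\|\le\ell_\theta\|\mu_n-\lambda(\theta)\|$. A limit point $w$ of $(\theta_n-\theta)/t_n$ then satisfies
$$J_\theta w=u,\qquad\|w\|\le\ell_\theta\|u\|.\tag{3}$$
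Taking $\mu_n=\lambda(\theta+t_nw')$ for arbitrary $w'$ shows that every nonzero singular value of $J_\theta$ is at least $1/\ell_\theta$. Singular values are continuous, so the rank of $J_\theta$ is locally constant on $\Theta_\Delta$.

Now put $u=\lambda(\theta)-\lambda^*$. The local inverse at $\theta$ lifts the segment from $\lambda^*+u$ to $\lambda^*+(1-\bar\epsilon)u$ to a path starting at $\theta$. By concavity, this path stays in $\Theta_\Delta$. Repeating the construction at each new endpoint gives an $\ell_\theta\|u\|$-Lipschitz path $\vartheta:(0,1]\to\Theta_\Delta$ with
$$\vartheta(1)=\theta,\qquad\lambda(\vartheta(t))=\lambda^*+tu.$$
It extends continuously to $t=0$.

In particular $\lambda^*+tu\in\mathcal L$. By (3), $u$ lies in the range of $J_{\theta^\circ}$ whenever $\lambda(\theta^\circ)=\lambda^*$. Since $\theta$ was arbitrary, this range contains $E$. Conversely, the range of the Jacobian lies in $E$ throughout the open set $\Theta_\Delta$. The rank is constant along $\vartheta$ and equals $k$ at $\vartheta(0)$, so $J_\theta$ has range $E$. Finally, $J_{\theta^*}^\top r^*=\nabla R(\theta^*)=0$ gives $r^*\perp E$.

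**Proof of (ii).** One inclusion holds by definition. For the other, let $u\in E$ satisfy $F(\lambda^*+u)>R^*-\Delta$. By (i), the vector field $\vartheta\mapsto J_\vartheta^\dagger u$ is continuous and bounded on $\Theta_\Delta$. Peano's theorem gives a maximal integral curve in $\Theta_\Delta$ starting at $\theta^*$, and along it $\lambda(\vartheta(t))=\lambda^*+tu$.

Suppose the maximal time were $t^+\le1$. Bounded speed gives a limit at $t^+$. By concavity $F(\lambda^*+t^+u)>R^*-\Delta$, so this limit is in $\Theta_\Delta$ and the curve can be extended, a contradiction. Hence $\lambda^*+u=\lambda(\vartheta(1))$.

**Proof of (iii).** The sum of the singular values of a matrix is at most the sum of the norms of its rows. By (i), (2) and $\|\nabla\log\pi_\theta\|\le2\ell_\psi$,
$$\frac k{\ell_\theta}\le\sum_{s,a}\|J_{\theta^*}^\top\mathbf e_{sa}\|\le H\,\mathbb E\|S\|\le2\ell_\psi H^2.$$

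For the second bound assume $k\ge1$. Vectors in $E$ are supported on $\mathcal X$. Let $E'\subseteq E$ consist of those that vanish on the $\lfloor k/2\rfloor$ largest coordinates of $\lambda^*$. Then $k':=\dim E'\ge k/2$, and every other coordinate has $\lambda_i^*\le2H/k$.

Let $u^1,\dots,u^{k'}$ be an orthonormal basis of $E'$ for the norm $\|u\|_*^2=\sum_{i\in\mathcal X}u_i^2/\lambda^*_i$. Put $K_i=\sum_j(u_i^j/\lambda_i^*)^2$. Since $\sum_i\lambda_i^*K_i=k'$, some $i$ has $K_i\ge k/(2H)$. For this $i$ define
$$u=-\frac2{K_i}\sum_j\frac{u_i^j}{\lambda_i^*}\,u^j.$$
Then $u_i=-2\lambda_i^*$ and $\|u\|_*^2=4/K_i\le8H/k$. Also $\|u\|_1\le\sqrt H\|u\|_*$ and $\|u\|\le\sqrt{2H/k}\,\|u\|_*$.

The vector $\lambda^*+u$ has a negative entry, so it is not in $\mathcal L$. By (ii), $r^*\perp E$ and Assumption 3.2,
$$\Delta\le R^*-F(\lambda^*+u)\le\frac{L_\lambda}2\|u\|\,\|u\|_1.\tag{4}$$
The right side is at most $4\sqrt2\,L_\lambda H^2k^{-3/2}$, which proves the bound.

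**Proof of (iv).** For a full instance, $\Lambda\subseteq\lambda^*+E$. Assume $k\ge1$, so that $|\mathcal A|\ge2$. Since $|\mathcal X|\ge k$, some $(s,a)\in\mathcal X$ has $\lambda^*(s,a)\le H/k$. Obtain $\pi'$ from $\pi_{\theta^*}$ by moving all the probability of $a$ at $s$ to another action, and put $u=\lambda^{\pi'}-\lambda^*\in E$.

For any reward $\|f\|_\infty\le1$, action values are bounded by $H$, so the performance difference identity gives $|\langle f,u\rangle|\le2H\lambda^*(s,a)$. Thus $\|u\|_1\le2H^2/k$. Since $\lambda^{\pi'}(s,a)=0$, we have $\lambda^*+u\notin\mathcal L$. So (4) holds for this $u$ and gives $\Delta\le2L_\lambda H^4/k^2$. ∎

**Proof of Corollary 4.2.** A linear $F$ allows $L_\lambda=0$. So in either case (iii) gives $k=0$. Then $\Theta_\Delta=\lambda^{-1}(\{\lambda^*\})$ is nonempty, open and closed, and it equals $\mathbb R^d$. ∎

## B Proof of Theorem 6.1

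### B.1 The MDPs

The states are $1,\dots,2k$ and two absorbing states $\mathsf g,\mathsf b$. The actions are $\pm1$, and $\xi$ is uniform on $\{1,\dots,2k\}$. The unknown is $\sigma\in\{\pm1\}^k$, and we set $\sigma_s=0$ for $k<s\le2k$. For a parameter $\alpha\le1/2$, action $a$ at state $s\le2k$ leads to $\mathsf g$ with probability $(1+\alpha\sigma_sa)/2$, and otherwise to $\mathsf b$.

Write a policy as $\pi(a|s)=(1+ay_s)/2$ with $|y_s|\le1$. Put $\mu(\mathsf g)=\sum_a\mu(\mathsf g,a)$, $R_0=\gamma H/4$ and $\bar\alpha=\gamma H\alpha/8$. Then
$$\lambda^\pi(s,a)=\frac{1+ay_s}{4k}\quad(s\le2k),\qquad\frac12\lambda^\pi(\mathsf g)=R_0+\frac{\bar\alpha}k\sum_{s\le k}\sigma_sy_s.\tag{5}$$

Fix a convex $C^2$ function $h$ that vanishes on $(-\infty,1/8]$ and satisfies $0\le h',h''\le1$ and $h_0:=h(1/4)>0$. Both of our utilities have the form
$$F(\mu)=\tfrac12\mu(\mathsf g)-\beta P(\mu),$$
where $P\ge0$ is convex and vanishes at the uniform policy. Neither $F$ nor $\psi$ depends on $\sigma$, and $\theta_0=0$ is the uniform policy. We will ensure that
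$$\bar\alpha\le\Delta/2,\qquad\beta h_0\ge2\Delta.\tag{6}$$
By (5) and (6), $R(0)=R_0$ and $\sup R\le R_0+\Delta/2$. Also $P(\lambda(\theta))\ge h_0$ implies $R(\theta)\le R_0-3\Delta/2$. Hence
$$\operatorname{gap}(0)\le\Delta/2,\qquad P(\lambda(\theta))<h_0\ \text{ on }\Theta_\Delta.\tag{7}$$

### B.2 The Hadamard instance

Let $k\ge2$ be a power of two, and let $p=2\log_2(2k)$. On $\mathbb R^{2k}$,
$$\|w\|_\infty\le\|w\|_p\le\min\{\|w\|,\,2\|w\|_\infty\}.$$
By Hölder's inequality, at $z\ne0$ the function $n(z)=\|z\|_p$ satisfies
$$|Dn(z)[w]|\le\|w\|_p,\qquad|D^2n(z)[w,w']|\le p\,\|w\|_p\|w'\|_p/\|z\|_p.\tag{8}$$
Let $U$ be the symmetric orthogonal $k\times k$ Walsh–Hadamard matrix, whose entries are $\pm k^{-1/2}$. Define
$$A=\begin{pmatrix}I\\U\end{pmatrix},\qquad W=\begin{pmatrix}0&U\\U&0\end{pmatrix}.$$
Then $W$ is orthogonal, its entries are at most $k^{-1/2}$ in absolute value, and $WA=A$.

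**The policy class.** Fix a smooth function $\varphi>0$ on $[0,\infty)$ with $\varphi=1$ on $[0,1/4]$, with $1/4\le t\varphi(t)\le1/2$ for $t\ge1/4$, and with $\varphi(t)=1/(2t)$ for $t\ge1$. Put $\Pi(z)=\varphi(\|z\|_p)z$. Then $\|\Pi(z)\|_p\le1/2$. If $\|\Pi(z)\|_p<1/4$, then $\Pi(z)=z$. The functions $\varphi$, $(1+t)\varphi'$ and $t\varphi''$ are bounded, so (8) gives
$$\|D\Pi(z)[w]\|_p\le C\|w\|_p,\qquad\|D^2\Pi(z)[w,w]\|_p\le Cp\|w\|_p^2.$$

For $\theta\in\mathbb R^k$ let $y(\theta)=\Pi(A\theta/b)$, where $b=C_1\sqrt p$. Set $\psi(s,a;\theta)=\log(1+ay_s(\theta))$ for $s\le2k$, and $\psi=0$ at the absorbing states. We have $1+ay_s\ge1/2$ and $\|Aw\|_p\le\sqrt2\|w\|$. So Assumption 3.1 holds with constants $1$ once the absolute constant $C_1$ is large enough.

**The utility.** Let $(Y\mu)_s=2k(\mu(s,1)-\mu(s,-1))$ for $s\le2k$, so that $Y\lambda^\pi=y$. Put
$$P(\mu)=h(\|WY\mu\|_p),\qquad\beta=\frac1{108\,p\,k^{3/2}}.$$
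By (8), the convex function $h\circ n$ has first derivative bounded by $\|w\|_p$ and second derivative bounded by $9p\|w\|_p\|w'\|_p$. For a coordinate vector $\mathbf e$ and any $u$,
$$\|WY\mathbf e\|_p\le4\sqrt k,\qquad\|WYu\|_p\le3k\|u\|.$$
Hence $\|\nabla F\|_\infty\le1$, and the smoothness constant is at most $\beta\cdot9p\cdot4\sqrt k\cdot3k=1$. This proves Assumption 3.2. The matrix $W$ saves a factor $\sqrt k$ in the bound on $\|WY\mathbf e\|_p$, and this saving produces the exponent $2/3$.

**Overparameterization.** The vector $y(\theta)$ is a multiple of $A\theta$, so $Wy(\theta)=y(\theta)$. By (7), $\Theta_\Delta$ lies in the bounded open convex set $\mathcal O=\{\theta:\|A\theta\|_p<b/4\}$. In particular, a maximizer exists. On $\mathcal O$ the map $\lambda$ is affine, and (5) gives
$$\|\lambda(\theta)-\lambda(\theta')\|\ge\frac{\sqrt2}{4kb}\|A(\theta-\theta')\|=\frac{\|\theta-\theta'\|}{2kb}.$$
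All of $\mathcal L$ lies in the $k$-dimensional affine space corresponding to $y\in\operatorname{range}A$. The convex set $\lambda(\mathcal O)$ is open in this space. So Assumption 3.3 holds with $\mathcal U_\theta=\mathcal O$ whenever $2kb\le\ell_\theta$, and $\dim E=k$.

Take $k$ to be the largest power of two below $c\kappa/\log^{2/3}\kappa$. Then $p\le C\log\kappa$. For small $c$ we get $2kb\le\kappa\le\ell_\theta$ and $\beta h_0\ge2\kappa^{-3/2}\ge2\Delta$.

**The optimal value.** The class contains $y=A\sigma/(8\|A\sigma\|_p)$, which has no penalty. So $R^*_\sigma\ge R_0+\bar\alpha/(8\|A\sigma\|_p)$. The rows of $A$ are unit vectors. For uniform $\sigma$, Khintchine's inequality gives $\mathbb E|(A\sigma)_s|^p\le p^{p/2}$, and therefore $\mathbb E\|A\sigma\|_p\le2\sqrt p$. By Jensen's inequality,
$$\mathbb E_\sigma R^*_\sigma\ge R_0+\nu\bar\alpha\tag{9}$$
with $\nu=1/(16\sqrt p)$.

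### B.3 The tabular instance

Let $\psi(s,a;\theta)=\theta_{sa}$. Put $m_s=1/(2k)$ for $s\le2k$, and $m_s=\gamma H/2$ at the absorbing states. By (5), the occupancy of state $s$ lies between $\frac34m_s$ and $\frac54m_s$ under every policy. Define
$$(Y\mu)_s=\frac{\mu(s,1)-\mu(s,-1)}{m_s},\qquad P(\mu)=\sum_{s\in\mathcal S}h(|(Y\mu)_s|).$$
The gradient of $P$ has entries at most $Ck$ and is $Ck^2$-Lipschitz. So Assumption 3.2 holds with $\beta=c/k^2$.

By (7), $\lambda(\Theta_\Delta)$ lies in $\mathcal V=\{\mu\in\Lambda:\|Y\mu\|_\infty<1/4\}$, which is convex and open in $\Lambda$. On the closure of $\mathcal V$, all entries satisfy $\mu(s,a)\ge m_s/4\ge c/k$. Hence a maximizer exists, and (1) is $Ck$-Lipschitz on $\mathcal V$.

With $k=\lfloor c\min\{\ell_\theta,\Delta^{-1/2}\}\rfloor$ for small $c$, we obtain a full instance with $\beta h_0\ge2\Delta$ and $\dim E=2k+2$. The policy with $y_s=\sigma_s/8$ for $s\le k$ and $y_s=0$ elsewhere has no penalty. So (9) holds with $\nu=1/8$.

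### B.4 The testing argument

Consider a learner that uses $n$ episodes, and let $\hat y$ describe its output. State $s\le k$ is visited only at time zero, with probability $1/(2k)$. By the chain rule, flipping $\sigma_s$ changes the law of the whole interaction by a KL divergence of at most
$$\frac n{2k}\,\alpha\log\frac{1+\alpha}{1-\alpha}\le\frac{2n\alpha^2}k.$$
Pinsker's inequality gives $\mathbb E[\sigma_s\hat y_s]\le\alpha\sqrt{n/k}$ for uniform $\sigma$. By (5), (9) and $P\ge0$,
$$\mathbb E\big[R^*_\sigma-F(\lambda^{\hat\pi})\big]\ge\bar\alpha\big(\nu-\alpha\sqrt{n/k}\big).$$
Choose $\bar\alpha=4\epsilon/\nu$. The hypothesis on $\epsilon$ ensures $\bar\alpha\le\Delta/2$ and $\alpha\le1/2$. The right side is at least $2\epsilon$ unless
$$n>\frac{k\nu^2}{4\alpha^2}=\frac{c\,k\nu^4}{\epsilon^2}.$$
Substituting the values of $k$ and $\nu$ from B.2 and B.3 proves both bounds. ∎

## C Supporting Lemmas

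In Appendices C and D we fix $\theta$ with $\operatorname{gap}(\theta)\le\Delta/2$ and use the parameters of Lemma 6.3. We assume $k\ge1$, since otherwise $\lambda$ is constant. Write $\lambda=\lambda(\theta)$, $J=J_\theta$, $\phi=\nabla\log\pi_\theta$ and $\lambda(s)=\sum_a\lambda(s,a)$. Sums run over $\mathcal X$.

### C.1 Local coordinates

Let $\Sigma=\sum_{s,a}\lambda(s,a)\phi(s,a)\phi(s,a)^\top$. The scores along an episode are martingale differences, and $\mathbb P(t\ge j)=\gamma^j$. Hence $\mathbb E[SS^\top]=\Sigma$. By (2),
$$\mathbb E[S\mid X=(s,a)]=\nabla\log\lambda(s,a)=\nabla\log\lambda(s)+\phi(s,a),$$
where $\phi(s,\cdot)$ has mean zero under $\pi_\theta(\cdot|s)$. Orthogonality of the last two terms and Jensen's inequality give, for all $w$,
$$w^\top\Sigma w\le\sum_{s,a}\frac{(Jw)(s,a)^2}{\lambda(s,a)}\le H\,w^\top\Sigma w.$$
So $\ker\Sigma=\ker J$, and $\Sigma$ has rank $k$.

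Let the columns of $Q\in\mathbb R^{d\times k}$ be orthogonal eigenvectors of $\Sigma$ with nonzero eigenvalues, scaled so that $Q^\top\Sigma Q=I$. Then $\Sigma QQ^\top$ is the projection onto the range of $\Sigma$. The map $x\mapsto u_x:=JQx$ is an isomorphism from $\mathbb R^k$ to $E$, with
$$\|x\|^2\le\sum u_x^2/\lambda\le H\|x\|^2,\qquad\|u_x\|_1\le H\|x\|.\tag{10}$$
Define
$$Z=Q^\top S,\qquad v_{sa}=Q^\top\nabla\log\lambda(s,a),\qquad v_s=Q^\top\nabla\log\lambda(s),\qquad g=Q^\top\nabla R(\theta),$$
and define $x^*$ by $u_{x^*}=\lambda^*-\lambda$. Then $\mathbb E[ZZ^\top]=I$ and $u_x(s,a)=\lambda(s,a)\langle v_{sa},x\rangle$. For a sample $X=(s,a)$, the vectors $v_{sa}$ and $v_s$ are the conditional expectations of $Z$ given $(s,a)$ and given $s$.

**Lemma C.1.** Let $\rho=\sqrt\Delta/(3H)$.

(i) If $\|x\|\le\rho$, then $F(\lambda+u_x)>R^*-\Delta$. Moreover $\|v_{sa}\|,\|v_s\|\le1/\rho$.

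(ii) $\|x^*\|^2\le\min\{12H^2\Delta^{-1/2},\ 16H^3\ell_\theta^2\}$.

(iii) $\operatorname{gap}(\theta)\le\|x^*\|\|g\|$ and $\|g\|^2\le2H^2\operatorname{gap}(\theta)$.

*Proof.* The function $\mu\mapsto R^*+\langle r^*,\mu-\lambda^*\rangle-F(\mu)$ is nonnegative and has 1-Lipschitz partial derivatives. It equals $\operatorname{gap}(\theta)$ at $\lambda$, since $r^*\perp E$. A descent step along one coordinate therefore shows that
$$\|\nabla F(\lambda)-r^*\|_\infty^2\le2\operatorname{gap}(\theta).\tag{11}$$
For $u\in E$ with $\|u\|_1\le\sqrt\Delta/3$, it follows that
$$R^*-F(\lambda+u)\le\frac\Delta2+\sqrt\Delta\,\|u\|_1+\frac12\|u\|_1^2\le\frac89\Delta.$$
By Theorem 4.1(ii), $\lambda\pm u\ge0$ for such $u$. By scaling, every $u\in E$ satisfies
$$|u(s,a)|\le3\Delta^{-1/2}\|u\|_1\,\lambda(s,a).\tag{12}$$
Together with (10), this proves (i).

For (ii), (10) and (12) give $\|x^*\|^2\le3\Delta^{-1/2}\|u_{x^*}\|_1^2\le12H^2\Delta^{-1/2}$. Also $u_{x^*}=Jw$ for some $\|w\|\le2H\ell_\theta$, so $\|x^*\|^2=w^\top\Sigma w\le4H\|w\|^2$.

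For (iii), note that $\langle g,x\rangle=\langle\nabla F(\lambda),u_x\rangle=\langle\nabla F(\lambda)-r^*,u_x\rangle$. Concavity gives the first claim, and (10) and (11) give the second. ∎

### C.2 The update equation

Let $\mathcal K\subset\mathbb R^k$ be the closed ball of radius $\rho_1=\rho/(32H)$ about the origin. If $\lambda(\vartheta)=\lambda+u_x$ with $x\in\mathcal K$, then on $\mathcal X$
$$\log\frac{\pi_\vartheta(a|s)}{\pi_\theta(a|s)}=f_x(s,a):=\log(1+\langle v_{sa},x\rangle)-\log(1+\langle v_s,x\rangle).$$
Define
$$\mathcal T(x)=H\,\mathbb E[f_x(X)Z],\qquad\hat{\mathcal T}(x)=\frac HB\sum_{\mathcal B_3}f_x(X)Z,\qquad\mathcal D=\hat{\mathcal T}-\mathcal T.$$
All three maps vanish at $0$.

**Lemma C.2.** On $\mathcal K$ we have $\|\nabla\mathcal T-I\|\le1/8$. If $\lambda(\vartheta)=\lambda+u_x$ with $x\in\mathcal K$, then
$$\Phi(\vartheta)-\Phi(\theta)\le-\langle x^*,\mathcal T(x)\rangle+H\|x\|^2.$$

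*Proof.* Conditioning on $X$ and using $v_{sa}-v_s=Q^\top\phi(s,a)$,
$$\nabla\mathcal T(0)=H\,\mathbb E[v_{sa}(v_{sa}-v_s)^\top]=Q^\top\Sigma Q=I.$$
For $v\in\{v_{sa},v_s\}$ we have $|(1+\langle v,x\rangle)^{-1}-1|\le2\|x\|/\rho$. The second-moment matrices of $Z$, $v_{sa}$ and $v_s$ are at most $I$. The Cauchy–Schwarz inequality now gives $\|\nabla\mathcal T(x)-I\|\le4H\|x\|/\rho\le1/8$.

Next,
$$\Phi(\vartheta)-\Phi(\theta)=-\langle\lambda^*,f_x\rangle=-\langle u_{x^*},f_x\rangle-\langle\lambda,f_x\rangle.$$
By (2), $\langle u_{x^*},f_x\rangle=\langle x^*,\mathcal T(x)\rangle$. For the last term, use $z-z^2\le\log(1+z)\le z$ for $|z|\le1/2$. The linear parts cancel, leaving $-\langle\lambda,f_x\rangle\le\sum u_x^2/\lambda\le H\|x\|^2$. ∎

### C.3 Estimation errors

Put $\tilde g=Q^\top\hat g$, $\omega=\|\tilde g-g\|$ and $\zeta=\sup_{x\in\mathcal K}\|\nabla\mathcal D(x)\|$.

**Lemma C.3.** We have
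$$\|\omega\|_{L^{48}}\le C\sqrt\epsilon,\qquad\|\zeta\|_{L^{48}}\le C\sqrt{\epsilon/\Delta},\qquad\mathbb E\langle x^*,\tilde g\rangle\ge\operatorname{gap}(\theta)-2H^2\epsilon.$$

*Proof.* We use Rosenthal's inequality in Hilbert space [18]. For independent, identically distributed, centered vectors $V_i$ and $q\ge2$, it states that
$$\Big\|\sum_{i=1}^BV_i\Big\|_{L^q}\le C_q\big(B^{1/2}\|V_1\|_{L^2}+B^{1/q}\|V_1\|_{L^q}\big),$$
where $C_q$ depends only on $q$.

Let $V$ be a function of one sample, with values in any Euclidean space, such that $\|V\|\le1+\|Z\|$. We have $\mathbb E\|Z\|^2=k$. Also $\|Z\|\le2(t+1)/\rho$, where $t$ is geometric and $1/\rho\le C\epsilon^{-1/6}$. So the batch average $\bar V$ satisfies
$$\|\bar V-\mathbb EV\|_{L^{48}}\le C\big(\sqrt{k/B}+B^{-47/48}/\rho\big)\le C\sqrt\epsilon.\tag{13}$$

Given $\mathcal B_1$, the vector $\tilde g$ is a batch average of $H\hat r(X)Z$. Its conditional mean $Q^\top J^\top\hat r$ is within $H\|\hat r-\nabla F(\lambda)\|_\infty\le H\|\hat\lambda-\lambda\|$ of $g$. Applying (13) to $\mathcal B_2$ and to $\mathcal B_1$ bounds $\omega$.

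For $j\ge0$, let $D_j$ be the average over $\mathcal B_3$, minus the expectation, of the tensor
$$Z\otimes\big((\rho v_{sa})^{\otimes(j+1)}-(\rho v_s)^{\otimes(j+1)}\big).$$
This tensor has Frobenius norm at most $2\|Z\|$. Expanding $v/(1+\langle v,x\rangle)=\sum_j(-\langle v,x\rangle)^jv$ and using $\|x\|\le\rho/2$ gives
$$\zeta\le\frac H\rho\sum_{j\ge0}2^{-j}\|D_j\|_F.$$
Now (13) bounds $\zeta$.

Finally, concavity and Jensen's inequality give $\mathbb E\langle\hat r,\lambda^*-\hat\lambda\rangle\ge R^*-\mathbb EF(\hat\lambda)\ge\operatorname{gap}(\theta)$. Let $X_1$ be the first sample of $\mathcal B_1$, and let $r'=\nabla F(\hat\lambda-H\mathbf e_{X_1}/B)$. Then $r'$ is independent of $X_1$, and $\|\hat r-r'\|_\infty\le H/B$. By symmetry,
$$\mathbb E\langle\hat r,\hat\lambda-\lambda\rangle=\mathbb E\langle\hat r-r',H\mathbf e_{X_1}-\lambda\rangle\ge-2H^2/B.$$
Adding the two bounds proves the last claim, since $\mathbb E\langle x^*,\tilde g\rangle=\mathbb E\langle\hat r,\lambda^*-\lambda\rangle$. ∎

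## D Proofs of Lemmas 6.2 and 6.3

**Proof of Lemma 6.2.** The chain rule for relative entropy, Jensen's inequality and (10) give
$$\Phi(\theta)\le\sum\lambda^*\log\frac{\lambda^*}\lambda\le H\log\Big(1+\frac1H\sum\frac{u_{x^*}^2}\lambda\Big)\le H\log(1+\|x^*\|^2).$$
By Lemma C.1(ii), $\|x^*\|^2\le C\kappa^2$ for either definition of $\kappa$. ∎

**Proof of Lemma 6.3.** Define
$$\mathcal G_1=\{\omega\le\Delta^{5/4}/(80H)\},\qquad\mathcal G=\mathcal G_1\cap\{\zeta\le1/8\}.$$
Since $\Delta\ge\epsilon^{1/3}$, Lemma C.3 and Markov's inequality give
$$\mathbb P(\mathcal G^c)\le C(\epsilon^{1/12})^{48}+C(\epsilon^{1/3})^{48}\le C\epsilon^4.$$
On $\mathcal G_1$, Lemma C.1(iii) gives $\|\tilde g\|\le2H\sqrt\Delta$, so $\eta\|\tilde g\|\le\rho_1/2$. On $\mathcal G$ we also have
$$\|\nabla\hat{\mathcal T}-I\|\le1/4\quad\text{on }\mathcal K.\tag{14}$$

**Step 1. On $\mathcal G$, the differential equation has a unique solution.** For $\vartheta\in\Theta_\Delta$ let $x(\vartheta)=(JQ)^\dagger(\lambda(\vartheta)-\lambda)$, so that $\lambda(\vartheta)=\lambda+u_{x(\vartheta)}$. Consider the open set $\mathcal O=\{\vartheta\in\Theta_\Delta:\|x(\vartheta)\|<\rho_1\}$.

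Every $S$ lies in the range of $\Sigma$, so $S=\Sigma QZ$ and $\hat g=\Sigma Q\tilde g$. On $\mathcal O$, the matrix $M(\vartheta)$ is therefore the Jacobian of $\Sigma Q\hat{\mathcal T}(x(\vartheta))$:
$$M(\vartheta)=\Sigma Q\,\nabla\hat{\mathcal T}(x(\vartheta))\,(JQ)^\dagger J_\vartheta.$$
By (14) and Theorem 4.1(i), $M$ has the same range as $\Sigma$, and its nonzero singular values are bounded below on $\mathcal O$. It is Lipschitz by Assumption 3.1. Hence $M^\dagger\hat g$ is bounded and locally Lipschitz on $\mathcal O$, and there is a unique maximal solution in $\mathcal O$.

Along this solution $\hat{\mathcal T}(x(\vartheta(\tau)))=\tau\eta\tilde g$. By (14), $\|x(\vartheta(\tau))\|\le\frac23\rho_1$ for $\tau\le1$. If the maximal time were at most $1$, bounded speed would give a limit point, and this point would lie in $\mathcal O$ by Lemma C.1(i). So the solution exists on $[0,1]$.

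For $x=x(\theta^+)$, (14) now yields
$$\hat{\mathcal T}(x)=\eta\tilde g,\qquad\tfrac45\eta\|\tilde g\|\le\|x\|\le\tfrac43\eta\|\tilde g\|,\qquad\eta\langle\tilde g,x\rangle\ge\tfrac34\|x\|^2.\tag{15}$$

**Step 2. On $\mathcal G$, the gap stays at most $\Delta/2$.** By smoothness, (10) and (15),
$$R(\theta^+)-R(\theta)\ge\langle\tilde g,x\rangle-\omega\|x\|-\frac{H^2}2\|x\|^2\ge\frac{\|x\|^2}{4\eta}-\eta\omega^2\ge\frac\eta{16}\|g\|^2-2\eta\omega^2.$$
If $\operatorname{gap}(\theta)\ge\Delta/4$, Lemma C.1 gives $\|g\|^2\ge\Delta^{5/2}/(192H^2)\ge32\omega^2$, so the gap does not increase. Otherwise it increases by at most $2\eta\omega^2\le\Delta/4$.

**Step 3. The potential.** The point $x$ depends on $\mathcal B_3$, so we compare it with a point that does not. On $\mathcal G_1$, the map $z\mapsto\eta\tilde g+z-\mathcal T(z)$ is a contraction of $\mathcal K$ into itself by Lemma C.2. Its fixed point $x^\circ$ satisfies $\mathcal T(x^\circ)=\eta\tilde g$ and $\|x^\circ\|\le\frac87\eta\|\tilde g\|$. Off $\mathcal G_1$, set $x^\circ=0$. Then $x^\circ$ is independent of $\mathcal B_3$, so $\mathbb E\,\mathcal D(x^\circ)=0$.

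On $\mathcal G$ we have $\hat{\mathcal T}(x^\circ)-\hat{\mathcal T}(x)=\mathcal D(x^\circ)$. By (14), $\|x-x^\circ\|\le\frac43\zeta\|x^\circ\|$, and hence
$$\|\mathcal D(x)-\mathcal D(x^\circ)\|\le2\eta\zeta^2\|\tilde g\|.$$
Insert $\mathcal T(x)=\eta\tilde g-\mathcal D(x)$ into Lemma C.2, and use (15) and $2ab\le a^2+b^2$. On $\mathcal G$ this gives
$$\Phi(\theta^+)-\Phi(\theta)\le\Gamma:=-\eta\langle x^*,\tilde g\rangle+\langle x^*,\mathcal D(x^\circ)\rangle+3H\eta^2\|\tilde g\|^2+\|x^*\|^2\zeta^4.$$

By Lemmas C.1 and C.3,
$$\mathbb E\|\tilde g\|^2\le4H^2\operatorname{gap}(\theta)+C\epsilon,\qquad\|x^*\|^2\,\mathbb E\zeta^4\le C\epsilon^2\Delta^{-5/2}\le C\epsilon.$$
Therefore
$$\mathbb E\Gamma\le-(\eta-12H^3\eta^2)\operatorname{gap}(\theta)+C\epsilon\le-\frac\eta2\operatorname{gap}(\theta)+C\epsilon.$$
The same lemmas give $\|\Gamma\|_{L^2}\le C\Delta^{-1/2}$. So $|\mathbb E[\Gamma\mathbf 1_{\mathcal G^c}]|\le C\Delta^{-1/2}\epsilon^2\le C\epsilon$, and the claim follows. ∎

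## E Proof of Theorem 6.4

Let $\mathcal E_i$ be the event that $\mathcal G$ occurs in each of the first $i$ iterations. By induction, $\operatorname{gap}(\theta_i)\le\Delta/2$ on $\mathcal E_i$, and $\mathbb P(\mathcal E_i^c)\le Ci\epsilon^4$. Since $\Phi\ge0$, Lemma 6.3 gives
$$\mathbb E[\Phi(\theta_{i+1})\mathbf 1_{\mathcal E_{i+1}}]\le\mathbb E[\Phi(\theta_i)\mathbf 1_{\mathcal E_i}]-\frac\eta2\,\mathbb E[\operatorname{gap}(\theta_i)\mathbf 1_{\mathcal E_i}]+C\epsilon.$$
Sum over $i<T$, and use $\operatorname{gap}\le2H$ off $\mathcal E_i$. This yields
$$\mathbb E[\operatorname{gap}(\theta_{\rm out})]\le\frac{2\Phi(\theta_0)}{\eta T}+C\epsilon+CT\epsilon^4.$$
By Lemma 6.2 and the choice of $T$, the first term is at most $C\epsilon$. Since $\kappa\le\Delta^{-2/3}\le\epsilon^{-2/9}$, we have $T\le C\epsilon^{-2}$, so the last term is also at most $C\epsilon$. The number of episodes is $3BT\le C\kappa\log(2\kappa)\,\epsilon^{-2}$. ∎
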